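\documentclass[12pt,a4paper]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\LR}{\mathit{LR}}
\newcommand{\LRmax}{\mathit{LR}_{\max}}
\newcommand{\half}{\tfrac12}
\newcommand{\abs}[1]{\lvert#1\rvert}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Optimal likelihood ratio bounds for exact $p$-values in Bernoulli trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Kager and Meester showed that in a sufficiently long series of coin tosses, a
$p$-value of~$0.05$ obtained from the normal approximation allows a likelihood
ratio of at most~$7.5$. We find the optimal bounds of this kind for exact
$p$-values, at every level and without any approximation. They follow from a
monotonicity theorem: if the exact one-sided $p$-values of two point hypotheses
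are held fixed, the likelihood ratio in favor of the one with the larger
$p$-value decreases in the number of heads and in the number of tails. In
particular, an exact two-sided $p$-value of~$0.05$ limits the likelihood ratio
to~$7.5$, for every null value and every alternative, once $212$ heads and $212$
tails have been seen, and $212$ cannot be lowered. We also give closed-form
bounds on the whole likelihood ratio curve, with an optimal constant.
\end{abstract}

\medskip\noindent
\textit{Key words and phrases}: exact $p$-value; likelihood ratio; Bayes factor
bound; binomial tail; Clopper--Pearson limit; monotonicity.

\section{Introduction}
\label{s:intro}

A $p$-value refers to a single hypothesis, whereas a likelihood ratio compares
two. It is therefore natural to ask how much better than the null hypothesis an
alternative can explain the data, when the $p$-value is given. For a normal
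observation lying $u$ standard deviations from its null mean, the answer is a
factor $e^{u^2/2}$ \citep{edwards1963}, which is about~$6.8$ at the two-sided
level~$0.05$. Smaller bounds hold for restricted classes of alternatives; see
\citet{sellke2001}.

\citet{kager2024} studied this question for $n$ tosses of a coin with unknown
success probability~$\theta$. We adopt their terminology. Thus a
\emph{hypothesis} may either fix~$\theta$ or give it a distribution, and we speak
of a \emph{likelihood ratio} in both cases. Suppose $k$ heads are observed. The
largest likelihood ratio of any hypothesis versus $H_0:\theta=\theta_0$, where
$0<\theta_0<1$, is attained by $\theta=k/n$. We denote it by~$\LRmax$. Put
\[
 \sigma_n=\sqrt{n\theta_0(1-\theta_0)},\qquad u=\frac{n\theta_0-k}{\sigma_n},
 \qquad \varepsilon=\max(\theta_0,1-\theta_0)\,\frac{u}{\sigma_n}.
\]
Theorem~3 of \citet{kager2024} says that if $0<\varepsilon<1$, then
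\begin{equation}
 \label{KM}
 \ln\LRmax\le\frac{u^2}{2}+(1-2\theta_0)\frac{u^3}{6\sigma_n}
 +\frac{u^2}{12}\,\frac{\varepsilon^2}{1-\varepsilon}.
\end{equation}
Their Theorem~2 shows that for small~$\varepsilon$ the whole likelihood ratio
curve is close to a Gaussian one. Taking $u=1.960$, they conclude that a
$p$-value of~$0.05$ goes with a likelihood ratio of at most~$7.5$ when $n$
exceeds a threshold depending on~$\theta_0$. For a fair coin their condition is
$n\ge23$.

The step from $u$ to the $p$-value uses the normal approximation, and its error
matters. With $8$ heads in $27$ tosses, the exact two-sided $p$-value for
$\theta_0=\half$ is~$0.052$, and yet $\LRmax>10$. This is consistent
with~\eqref{KM}, because $u=2.12$. It does show that \eqref{KM} leaves open what
can be inferred from the $p$-value of the exact binomial test.

In this article we answer that question. Our main result is that the entire
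likelihood ratio curve, when parametrized by exact $p$-values, is monotone in the
number of heads and in the number of tails. The worst case among all experiments
with at least given counts is therefore one explicit experiment, so the
resulting bounds cannot be improved. For instance, at the two-sided level~$0.05$
the optimal bound is $40$ if nothing is known about the counts, about $10.3$ if
both counts are at least~$10$, and below~$7.5$ from~$212$ onwards. As far as we
know, the monotonicity and the optimal bounds are new. Several limiting cases are
known, and we discuss them next to the statements.

Section~\ref{s:results} contains the results and Section~\ref{s:proofs} their
proofs. Section~\ref{s:discussion} comments on their meaning and scope.

\section{Main results}
\label{s:results}

\subsection{Two point hypotheses with given $p$-values}
\label{s:two}

Let $X$ be the number of heads, and let $a=k$ and $b=n-k$ be the observed counts.
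The exact one-sided $p$-value of the point hypothesis~$\theta$ is
\[
 p(\theta)=P_\theta(X\le k).
\]
The other tail is handled by exchanging heads and tails. If $b\ge1$, then
$p(\theta)$ decreases from $1$ to~$0$ as $\theta$ runs through~$(0,1)$. Its
inverse $\theta_{a,b}(p)$ is the upper confidence limit of \citet{clopper1934}.
We write
\[
 \LR(\theta_1:\theta_0)=
 \frac{\theta_1^a(1-\theta_1)^b}{\theta_0^a(1-\theta_0)^b},\qquad
 \Lambda_{a,b}(p_1,p_0)=\LR\bigl(\theta_{a,b}(p_1):\theta_{a,b}(p_0)\bigr).
\]
So $\Lambda_{a,b}(p_1,p_0)$ compares the two hypotheses whose exact $p$-values
are $p_1$ and~$p_0$. We convert a $p$-value $p_i$ into a ``number of sigmas''
$v_i$ through $p_i=\Phi(-v_i)$. Here and below, $\Phi$ and $\varphi$ are the
standard normal distribution function and density.

\begin{theorem}
\label{thm:mono}
Fix $0<p_0<p_1<1$. Then $\Lambda_{a,b}(p_1,p_0)$ is strictly decreasing in
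$a\ge0$ for every $b\ge1$, and strictly decreasing in $b\ge1$ for every $a\ge1$.
Moreover,
\begin{equation}
 \label{range}
 \exp\Bigl(\frac{v_0^2-v_1^2}{2}\Bigr)<\Lambda_{a,b}(p_1,p_0)\le\frac{p_1}{p_0}.
\end{equation}
The right-hand side is the value for $a=0$, and the left-hand side is the limit
as $\min(a,b)\to\infty$.
\end{theorem}

On the scale of exact $p$-values, the Gaussian curve of \citet{kager2024} is thus
approached monotonically, one toss at a time, starting from the smallest samples.
The two hypotheses may lie on the same side of~$k/n$ or on opposite sides, and
arbitrarily far from it.

\subsection{The optimal bound for arbitrary alternatives}
\label{s:optimal}

For $0<\alpha\le\half$, let $B_{a,b}(\alpha)$ be the value of $\LRmax$ when the
counts are $a$ and~$b$ and $\theta_0=\theta_{a,b}(\alpha)$. By the exact
two-sided $p$-value we mean twice the smaller of $P_{\theta_0}(X\le k)$ and
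$P_{\theta_0}(X\ge k)$, truncated at~$1$.

\begin{theorem}
\label{thm:optimal}
Let $\alpha=\Phi(-v)\le\half$.
\begin{enumerate}
\item[(i)] $B_{a,b}(\alpha)$ is monotone in $a$ and $b$ in the same way as
$\Lambda_{a,b}$. It equals $1/\alpha$ for $a=0$, and tends to $e^{v^2/2}$ as
$\min(a,b)\to\infty$.
\item[(ii)] Let $a\ge0$ and $b\ge1$. For all $n$, $k$ and $\theta_0$ such that
$a\le k\le n\theta_0$, $n-k\ge b$ and $P_{\theta_0}(X\le k)\ge\alpha$, we have
$\LRmax\le B_{a,b}(\alpha)$.
\item[(iii)] If $\min(k,n-k)\ge m\ge1$ and the exact two-sided $p$-value is at
least~$2\alpha$, then $\LRmax\le B_{m,m}(\alpha)$. This bound is the unique
solution $B>1$ of
\begin{equation}
 \label{Bm}
 \binom{2m}{m}4^{-m}\biggl(\frac1B+\int_0^{1/B}\frac{dy}{\sqrt{1-y^{1/m}}}\biggr)
 =2\alpha.
\end{equation}
\end{enumerate}
The bounds in (ii) and (iii) are attained.
\end{theorem}

\begin{table}[ht]
\caption{The largest possible likelihood ratio, to one decimal, when the exact
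two-sided $p$-value is at least $0.05$ and both counts are at least~$m$.}
\label{t:B}
\begin{center}
\begin{tabular}{@{}cccccccccc@{}}
$m$ & 0 & 1 & 2 & 5 & 10 & 25 & 50 & 212 & $\to\infty$\\
\hline
\rule{0pt}{13pt}bound & 40 & 20.1 & 15.7 & 12.0 & 10.3 & 8.9 & 8.3 & 7.5 & 6.8
\end{tabular}
\end{center}
\end{table}

Table~\ref{t:B} illustrates part~(iii). For the value~$7.5$ we obtain the
following exact statement.

\begin{corollary}
\label{cor:212}
If $\min(k,n-k)\ge212$ and the exact two-sided $p$-value is at least~$0.05$, then
$\LRmax<7.5$, whatever the value of~$\theta_0$. This is false with $211$ in place
of~$212$. The condition on the observed counts may be replaced by the condition
$\min(n\theta_0,n-n\theta_0)\ge244$.
\end{corollary}

We can also compare experiments of different sizes that test the same null
hypothesis.

\begin{corollary}
\label{cor:size}
Fix $\theta_0$, and consider two experiments $(n,k)$ and $(n',k')$ with $n<n'$,
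$k\le n\theta_0$ and $k'\le n'\theta_0$. If the exact one-sided $p$-value of the
second is at least that of the first, then its value of $\LRmax$ is at most that
of the first.
\end{corollary}

Whether a given $p$-value means more in a small or in a large sample is an old
question; see \citet{royall1986}. \citet{held2016} found that in the normal
linear model its maximal evidence is greater in small samples.
Corollary~\ref{cor:size} establishes this for the binomial test, with no
exceptions caused by discreteness.

The two ends of the range in Theorem~\ref{thm:optimal}(i) are known. The bound
$1/\alpha$ is that of \citet{chernoff1952}. The lower bound $e^{v^2/2}$ is one
half of an inequality of \citet{alfers1984} and \citet{zubkov2013}, quoted
in~\eqref{ZS} below. The closest precedent for the monotonicity is due to
\citet{harremoes2016}. He proved that the signed root of the log-likelihood ratio
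of a gamma variable is stochastically monotone in the shape parameter, and he
compared binomial with Poisson tails at equal signed roots. In our setting these
results concern limits in which one count is infinite. Theorems \ref{thm:mono}
and~\ref{thm:optimal} compare finite experiments with each other, and the former
covers the whole likelihood ratio curve.

\subsection{Closed-form bounds}
\label{s:closed}

Our next result bounds the distance to the Gaussian limit in~\eqref{range}. For
$0<k<n$ define
\begin{equation}
 \label{delta}
 \delta=\max\Bigl(\frac{2-k/n}{3},\,\frac12\Bigr)\sqrt{\frac1k+\frac1{n-k}},
 \qquad
 G(y)=\begin{cases}\half y^2 & y\ge0;\\[2pt]
 \frac{k}{k+1}\cdot\half y^2 & y<0.\end{cases}
\end{equation}

\begin{theorem}
\label{thm:closed}
Let $0<k<n$ and $0<\theta_1<\theta_0<1$, and define $v_i$ by
$p(\theta_i)=\Phi(-v_i)$. Then
\begin{equation}
 \label{curve}
 \frac{v_0^2-v_1^2}{2}<\ln\LR(\theta_1:\theta_0)\le G(v_0+\delta)-G(v_1+\delta).
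\end{equation}
If $k\le n\theta_0$, then also
\begin{equation}
 \label{maxclosed}
 v_0<\sqrt{2\ln\LRmax}\le v_0+\delta\le v_0+\frac23\sqrt{\frac1k+\frac1{n-k}}.
\end{equation}
If $\theta_0\le\half$ is fixed, $n\to\infty$ and $u$ tends to a finite positive
limit, then $(\sqrt{2\ln\LRmax}-v_0)/\delta\to1$. In particular, the constant
$2/3$ is optimal.
\end{theorem}

The bounds \eqref{curve} and~\eqref{maxclosed} are the exact-$p$-value versions
of Theorems 2 and~3 of \citet{kager2024}. They need no condition
on~$\varepsilon$. For alternatives larger than~$\theta_0$ one applies
\eqref{curve} with the two hypotheses exchanged.

To compare \eqref{maxclosed} with known tail bounds, let $z_k$ be the value of
$\sqrt{2\ln\LRmax}$ for the outcome~$k$, with the sign of $n\theta_0-k$. The
inequality of \citet{zubkov2013} reads
\begin{equation}
 \label{ZS}
 z_{k+1}\le v_0\le z_k.
\end{equation}
It bounds $z_k-v_0$ by $z_k-z_{k+1}$, which is asymptotic to $1/\sigma_n$ at a
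fixed $p$-value. Theorem~\ref{thm:closed} reduces this margin by a factor between
$3/2$ and~$2$, and for $\theta_0\le\half$ leaves no slack to first order. Other
finite-sample bounds on binomial tails are given by \citet{mckay1989} and
\citet{zhu2022}; the latter are tight within a factor~$89/44$.

\subsection{The optimal bound in terms of $u$}
\label{s:u}

Finally we return to the variable used in~\eqref{KM}. Given $a,b\ge1$, each $u>0$
corresponds to exactly one~$\theta_0$, so we may regard $\LRmax$ as a function of
$a$, $b$ and~$u$. It is again monotone, but the effect of~$b$ is now reversed.

\begin{theorem}
\label{thm:u}
For fixed $u>0$, $\LRmax$ is strictly decreasing in $a\ge1$ and strictly
increasing in $b\ge1$. Over all $n$, $\theta_0$ and $k\ge m\ge1$ with this value
of~$u$,
\[
 \sup\ln\LRmax=\frac{u^2}{2}+m\int_0^{u/\sqrt m}\frac{y^2\,dy}{\sqrt{4+y^2}}
 <\frac{u^2}{2}+\frac{u^3}{6\sqrt m}.
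\]
\end{theorem}

Unlike~\eqref{KM}, this holds for all~$u>0$, and the first expression is the best
possible bound. At $u=1.960$ it gives $\LRmax<7.5$ precisely when $m\ge178$.

\section{Technical proofs}
\label{s:proofs}

We first change variables so that the likelihood becomes exactly Gaussian. This
device is classical; see \citet{alfers1984}, \citet{temme1992} and
\citet{zubkov2013}. Allow $a$ and $b$ to be positive reals, and put $n=a+b$,
\[
 \sigma^2=\frac{ab}{n},\qquad
 M=\frac{\Gamma(n+1)}{\Gamma(a+1)\Gamma(b+1)}\,\frac{a^ab^b}{n^n},\qquad
 t=\ln\frac{b\theta}{a(1-\theta)}.
\]
The function $K=\ln\LR(a/n:\theta)$ satisfies
\begin{equation}
 \label{K}
 K=n\ln\frac{b+ae^t}{n}-at,\qquad K_t=n\theta-a,\qquad K_{tt}=n\theta(1-\theta),
\end{equation}
where subscripts on $K$ denote partial derivatives in the coordinates $(a,b,t)$.
For integer counts, $P_\theta(X=a)=Me^{-K}$. Let
$z=\operatorname{sgn}(t)\sqrt{2K}$. Since $K/t^2$ extends to a smooth positive
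function, $z$ is smooth in $(a,b,t)$, and $t\mapsto z$ is an increasing
diffeomorphism of~$\mathbb R$.

For integer counts, $p(\theta)$ is the probability that a
$\mathrm{Beta}(a+1,b)$ variable exceeds~$\theta$. We take this as its definition
for real counts. Then
\begin{equation}
 \label{dpdt}
 \frac{dp}{dt}=-b\theta Me^{-K}.
\end{equation}
Because $z\,dz=K_t\,dt$, it follows that $p=S(z):=\int_z^\infty f$, where
\begin{equation}
 \label{f}
 f(z)=Mze^{-z^2/2}\,g,\qquad g=\frac{b\theta}{n\theta-a}=\frac1{1-e^{-t}}.
\end{equation}
With $f(0)=M\sigma$, this is a smooth positive probability density. We write
$F=1-S$, and $z_{a,b}(p)$ for the solution of $S(z)=p$.

For $s>0$ let $g_\pm(s)$ be the value of $g$ at $z=\pm\sqrt{2s}$. Then $g_+$
decreases from $\infty$ to~$1$, and $g_-$ increases from $-\infty$ to~$0$.
By~\eqref{f},
\begin{equation}
 \label{tails}
 S(\sqrt{2s})=M\int_s^\infty e^{-r}g_+(r)\,dr,\qquad
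 F(-\sqrt{2s})=M\int_s^\infty e^{-r}\abs{g_-(r)}\,dr.
\end{equation}
Finally, $dg/dt=-g(g-1)$ and $g-b/n=\sigma^2/K_t$. Hence both branches solve
\begin{equation}
 \label{ode}
 \sigma^2\,\frac{dg}{ds}=-Q(g),\qquad Q(g)=g(g-1)(g-b/n).
\end{equation}

\subsection{Proofs for Section~\ref{s:two}}

We need two properties of~$f$. The first describes its dependence on the counts.
Comparing the densities of signed roots is also the method that
\citet{harremoes2016} uses for the gamma family.

\begin{lemma}
\label{lem:mlr}
Let $f$ and $\tilde f$ belong to distinct pairs $(a,b)$ and
$(\tilde a,\tilde b)$ with $0<a\le\tilde a$ and $0<b\le\tilde b$. Then
$f/\tilde f$ is strictly increasing on~$\mathbb R$.
\end{lemma}

\begin{proof}
Put $w=n\theta/a$ and $\bar w=n(1-\theta)/b$, and define
\[
 \psi(x)=\frac{x-1-\ln x}{(x-1)^2}=\int_0^1\frac{s\,ds}{1-s+sx},\qquad x>0.
\]
The integral shows that $\psi$ is positive and decreasing, and that $x\psi(x)$ is
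strictly increasing. From~\eqref{K},
\begin{equation}
 \label{KaKb}
 \begin{gathered}
 K_a=(w-1)^2\psi(w),\qquad K_b=(\bar w-1)^2\psi(\bar w),\\
 K_t=a(w-1)=b(1-\bar w).
 \end{gathered}
\end{equation}
Hold $z\ne0$ fixed. Then $\partial t/\partial a=-K_a/K_t$ and
$\partial t/\partial b=-K_b/K_t$, while
$d\ln\abs{g}/dt=-1/(e^t-1)=-a(1-\theta)/K_t$. Therefore \eqref{f} gives
\[
 \frac{\partial}{\partial a}\ln\frac{f(z)}{M}=\frac{1-\theta}{a}\,\psi(w),\qquad
 \frac{\partial}{\partial b}\ln\frac{f(z)}{M}=\frac{a}{bn}\,\bar w\,\psi(\bar w).
\]
By continuity these identities also hold at $z=0$. As $z$ increases, $\theta$ and
$w$ increase and $\bar w$ decreases, so both right-hand sides strictly decrease.
Since $M$ does not depend on~$z$, integration along the segment from $(a,b)$ to
$(\tilde a,\tilde b)$ shows that $\ln(\tilde f/f)$ is strictly decreasing.
\end{proof}

\begin{lemma}
\label{lem:mills}
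The functions $zS(z)/f(z)$ and $zF(-z)/f(-z)$ are increasing in $z>0$, and the
first is less than~$1$.
\end{lemma}

\begin{proof}
With $s=z^2/2$, Equations \eqref{f} and~\eqref{tails} show that these functions
equal
\[
 \int_0^\infty e^{-r}\,\frac{g_\pm(s+r)}{g_\pm(s)}\,dr.
\]
By~\eqref{ode}, the derivative of $\ln\abs{g_\pm}$ is
$-(g_\pm-1)(g_\pm-b/n)/\sigma^2$. On either branch this is negative and
increasing in~$s$, because $g_\pm$ moves towards the interval $[0,1]$ from
outside. So the ratio in the integrand is less than~$1$ and increasing in~$s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
Take two pairs of counts as in Lemma~\ref{lem:mlr}. For $y>z$ the lemma gives
$f(y)/f(z)>\tilde f(y)/\tilde f(z)$, and for $y<z$ the reverse. Integrating
over~$y$, we get
\begin{equation}
 \label{hazard}
 S/f>\tilde S/\tilde f,\qquad F/f<\tilde F/\tilde f\qquad\text{on }\mathbb R.
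\end{equation}
Hence $S/F>\tilde S/\tilde F$, that is, $S>\tilde S$. Consequently
\begin{equation}
 \label{zmono}
 z_{a,b}(p)>z_{\tilde a,\tilde b}(p),\qquad 0<p<1.
\end{equation}
Write $z$ and $\tilde z$ for the two sides of~\eqref{zmono}. As
$dz/dp=-1/f(z)$, we have
\begin{equation}
 \label{lnLambda}
 \ln\Lambda_{a,b}(p_1,p_0)=\frac{z_{a,b}(p_0)^2-z_{a,b}(p_1)^2}{2}
 =\int_{p_0}^{p_1}\frac{z}{f(z)}\,dp.
\end{equation}
For positive counts it thus suffices to prove that
$z/f(z)>\tilde z/\tilde f(\tilde z)$ for each~$p$. This is clear if
$\tilde z\le0\le z$. If $0<\tilde z<z$, then Lemma~\ref{lem:mills}
and~\eqref{hazard} give
\[
 \frac{pz}{f(z)}=\frac{zS(z)}{f(z)}\ge\frac{\tilde zS(\tilde z)}{f(\tilde z)}
 >\frac{\tilde z\tilde S(\tilde z)}{\tilde f(\tilde z)}
 =\frac{p\tilde z}{\tilde f(\tilde z)}.
\]
If $\tilde z<z<0$, they give
\[
 \frac{(1-p)\abs z}{f(z)}=\frac{\abs zF(z)}{f(z)}
 \le\frac{\abs{\tilde z}F(\tilde z)}{f(\tilde z)}
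 <\frac{\abs{\tilde z}\tilde F(\tilde z)}{\tilde f(\tilde z)}
 =\frac{(1-p)\abs{\tilde z}}{\tilde f(\tilde z)},
\]
which is again the required inequality.

For $a=0$ the likelihood $(1-\theta)^b$ equals $p(\theta)$, so
$\Lambda_{0,b}=p_1/p_0$. For $a>0$ we have $z/f(z)<1/p$ by Lemma~\ref{lem:mills}
(trivially so if $z\le0$), and \eqref{lnLambda} gives $\Lambda_{a,b}<p_1/p_0$.

It remains to identify the limit. If $a=b=m$, then $K=2m\ln\cosh(t/2)$ and
$g=\half+\half\coth(t/2)$, so that
\begin{equation}
 \label{symm}
 g_\pm(s)=\frac12\pm\frac{1}{2\sqrt{1-e^{-s/m}}},\qquad
 M=\binom{2m}{m}4^{-m}\sim\frac1{\sqrt{\pi m}}.
\end{equation}
Hence $f\to\varphi$ pointwise as $m\to\infty$, and Scheff\'e's lemma yields
$z_{m,m}(\Phi(-v))\to v$. Together with~\eqref{zmono} this shows that
\begin{equation}
 \label{zlimit}
 z_{a,b}(\Phi(-v))>v,\qquad
 \lim_{\min(a,b)\to\infty}z_{a,b}(\Phi(-v))=v.
\end{equation}
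The limit of $\Lambda_{a,b}$ now follows from~\eqref{lnLambda}, and the lower
bound in~\eqref{range} from strict monotonicity.
\end{proof}

\subsection{Proofs for Section~\ref{s:optimal}}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
For $a\ge1$ we have $B_{a,b}(\alpha)=\exp(\half z_{a,b}(\alpha)^2)$, and
$z_{a,b}(\alpha)>v\ge0$ by~\eqref{zlimit}. Also $B_{0,b}(\alpha)=1/\alpha$,
whereas \eqref{range} gives $B_{a,b}(\alpha)\le p(a/n)/\alpha<1/\alpha$ for
$a\ge1$. So (i) follows from \eqref{zmono} and~\eqref{zlimit}.

Under the assumptions of~(ii), $k/n\le\theta_0\le\theta_{k,n-k}(\alpha)$. Since
$\LRmax$ increases with $\theta_0\ge k/n$, we get
$\LRmax\le B_{k,n-k}(\alpha)\le B_{a,b}(\alpha)$. Equality holds for $k=a$,
$n=a+b$ and $\theta_0=\theta_{a,b}(\alpha)$.

In~(iii) both tails are at least~$\alpha$. By symmetry we may assume
$k\le n\theta_0$ and apply~(ii) with $a=b=m$. In the case of equality just
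described, the two-sided $p$-value is~$2\alpha$. Equation~\eqref{Bm} is
$2S(\sqrt{2\ln B})=2\alpha$, written out using \eqref{tails}, \eqref{symm} and
$y=e^{-r}$.
\end{proof}

Below we twice use the bounds of \citet{robbins1955}: for integers $j\ge1$,
\begin{equation}
 \label{robbins}
 \frac1{12j+1}<\ln\frac{j!\,e^j}{j^j\sqrt{2\pi j}}<\frac1{12j}.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:212}]
Let $T_m$ be the left-hand side of~\eqref{Bm} at $B=7.5$. That side decreases
in~$B$, so the first two claims follow once we show $T_{212}<0.05<T_{211}$. With
$s_0=\ln7.5$ and $h(y)=\sqrt{y/(1-e^{-y})}$,
\[
 T_m=M\sqrt{\pi m}\,\biggl(\frac{1}{7.5\sqrt{\pi m}}
 +\int_{s_0}^\infty\frac{e^{-s}}{\sqrt{\pi s}}\,h(s/m)\,ds\biggr).
\]
From $1\le x\coth x\le1+x^2/3$ we obtain $1+y/2\le h(y)^2\le1+y/2+y^2/12$, and
hence $\abs{h(y)-1-y/4}\le y^2/32$ for $y>0$. Replacing $h(y)$ by $1+y/4$
therefore changes the integral by at most $3/(128m^2)$. By~\eqref{robbins},
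$\ln(M\sqrt{\pi m})$ is within $1/(72m^2)$ of $-1/(8m)$. Put
$A=2\Phi(-\sqrt{2s_0})\approx0.04470308$. Evaluating the resulting integral, we
find that for $m\ge211$ the number $T_m$ is within $10^{-6}$ of
\[
 e^{-1/(8m)}\biggl(A\Bigl(1+\frac1{8m}\Bigr)
 +\frac{1}{7.5\sqrt\pi}\Bigl(\frac1{\sqrt m}+\frac{\sqrt{s_0}}{4m}\Bigr)\biggr).
\]
To six decimals this is $0.050005$ for $m=211$ and $0.049992$ for $m=212$, as
required.

For the last claim we may assume $k\le n\theta_0$, so that $n-k\ge244$. We must
exclude $k<212$. For any outcome $j\le n\theta_0$,
\[
 \ln\LRmax=\int_{j/n}^{\theta_0}\frac{n\theta-j}{\theta(1-\theta)}\,d\theta
 \ge\frac{(n\theta_0-j)^2}{2n\theta_0}.
\]
For $j=212$ this is at least $32^2/488>\ln7.5$. Theorem~\ref{thm:optimal}(ii)
with $a=b=212$ then forces $P_{\theta_0}(X\le212)<0.025$. So every $k\le212$ has
a two-sided $p$-value below~$0.05$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:size}]
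Let the counts be $(a,b)$ and $(a',b')$, and the $p$-values $p\le p'$. Since
$n'>n$, the inequality $p'\ge p$ forces $a'\ge a$. In both experiments $\LRmax$
is given by the formula
\[
 \sup_{\theta\le\theta_0}\Bigl(\frac{\theta}{\theta_0}\Bigr)^a
 \Bigl(\frac{1-\theta}{1-\theta_0}\Bigr)^b,
\]
which is nonincreasing in~$a$ and nondecreasing in~$b$. This settles the case
$b'\le b$. If $b'>b$ and $a\ge1$, then \eqref{zmono} gives
$0\le z_{a',b'}(p')\le z_{a',b'}(p)<z_{a,b}(p)$, and the claim follows. If $a=0$,
the first experiment has $\LRmax=1/p$, while the second has $\LRmax\le1/p'$ by
Chernoff's bound.
\end{proof}

\subsection{Proofs for Section~\ref{s:closed}}

Here $a$ and $b$ are positive integers. By~\eqref{delta},
\[
 \delta=\max\Bigl(\delta_1,\frac1{2\sigma}\Bigr),\qquad\text{where}\quad
 \delta_1=\frac{1+b/n}{3\sigma}=\frac{n+b}{3\sqrt{abn}}.
\]
We first treat the single point $\theta=a/n$. A maximum principle then carries
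the estimate to all other points. The first half of the next proof is closely
related to the binomial version of Ramanujan's equation studied by
\citet{jogdeo1968}.

\begin{lemma}
\label{lem:centre}
We have $p(a/n)\le\Phi(\delta)$.
\end{lemma}

\begin{proof}
Put $c=\delta\sigma\ge\half$. We claim that $Q(c+r)+Q(c-r)\ge0$ for $r>c$. If
$b\ge a$, then $c$ is the mean of the roots of the cubic~$Q$, so the sum equals
$2Q(c)$. This is nonnegative because $0<c\le b/n$. If $b<a$, then $c=\half$ and
the sum equals $(r^2-\frac14)(1-2b/n)>0$. This proves the claim.

Fix $s>0$ and let $\rho=c-g_-(s)>c$. By the claim and~\eqref{ode},
\[
 \int_{c+\rho}^\infty\frac{dg}{Q(g)}\le\int_{-\infty}^{c-\rho}\frac{dg}{\abs{Q(g)}}
 =\frac{s}{\sigma^2}=\int_{g_+(s)}^\infty\frac{dg}{Q(g)}.
\]
Hence $g_+(s)\le c+\rho$, that is, $g_+(s)+g_-(s)\le2c$. Now \eqref{tails} yields
$S(0)-F(0)\le2cM$, or $p(a/n)\le\half+cM$.

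Let $\gamma=\abs{b-a}/n$, so that $c\le(3+\gamma)/6$. By~\eqref{robbins},
\[
 -\sigma^2\ln\bigl(M\sigma\sqrt{2\pi}\bigr)
 \ge\sigma^2\Bigl(\frac1{13a}+\frac1{13b}-\frac1{12n}\Bigr)
 =\frac1{13}-\frac{1-\gamma^2}{48}.
\]
The right-hand side exceeds $(3+\gamma)^2/216\ge c^2/6$, since $432$ times the
difference is larger than $7\gamma^2-12\gamma+6>0$. Thus, by Jensen's inequality,
\[
 cM\le\frac{\delta e^{-\delta^2/6}}{\sqrt{2\pi}}\le\int_0^\delta\varphi(x)\,dx.
 \qedhere
\]
\end{proof}

From now on we regard all quantities as smooth functions of $v\in\mathbb R$,
where $p(\theta)=\Phi(-v)$, and a prime denotes $d/dv$. Let $q=K'$, and let
$\hat v$ correspond to $\theta=a/n$. Then $q$ has the sign of $v-\hat v$, and
Lemma~\ref{lem:centre} says that $\hat v\ge-\delta$.

\begin{lemma}
\label{lem:slope}
Let $\mu=a/(a+1)$. Then $q\le v+\delta$ for $v\ge\hat v$, and
$q\le\mu(v+\delta)$ for $v\le\hat v$.
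\end{lemma}

\begin{proof}
By~\eqref{dpdt}, $\eta:=t'=\varphi(v)/(b\theta Me^{-K})$, and
$q=(n\theta-a)\eta$. Put
\[
 \lambda=q-v,\qquad N=a(1-\theta)\eta^2,\qquad W=(2-\theta)\eta.
\]
We have $\theta'=\theta(1-\theta)\eta$ and $\eta'/\eta=\lambda-(1-\theta)\eta$.
It follows that $N'=N(2\lambda-W)$ and
\begin{equation}
 \label{system}
 q'=N+q\lambda,\qquad q''=q'\lambda+q(q'-1)+N(2\lambda-W).
\end{equation}

\emph{The range $v\ge\hat v$.} We must show $\lambda\le\delta$. This holds
at~$\hat v$. For $v>\max(\hat v,0)$, Lemma~\ref{lem:mills} and the standard bound
on the normal tail give
\[
 q=\frac{\varphi(v)\,z}{f(z)}<\frac{\varphi(v)}{\Phi(-v)}<v+\frac1v,
\]
so $\limsup_{v\to\infty}\lambda\le0$. If the assertion fails, $\lambda$ therefore
has an interior maximum at which $\lambda>\delta$, $q>0$, $q'=1$ and $q''\le0$.
At that point \eqref{system} becomes
\begin{equation}
 \label{crit}
 N=1-q\lambda\in(0,1),\qquad q''=\lambda(1+2N)-NW.
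\end{equation}
Let $\kappa=a/(bn)$. The positive numbers $b\eta$ and $n(1-\theta)\eta$ have
difference~$q$ and product~$N/\kappa$. Solving for them and substituting into
$W=\eta+(1-\theta)\eta$, we find
\[
 W=\half\kappa q+3\delta_1\sqrt{N+\kappa q^2/4}.
\]
Now $\kappa\le\sigma^{-2}\le4\delta^2<4\lambda^2$, $\delta_1<\lambda$ and
$q=(1-N)/\lambda$. Hence
\[
 NW<\lambda\Bigl(2N(1-N)+3N\sqrt{1-N+N^2}\Bigr)\le\lambda(1+2N),
\]
where the last step uses
\[
 (1+2N^2)^2-9N^2(1-N+N^2)=(1-N)\bigl(1+N(1-2N)^2+N^3\bigr)\ge0.
\]
By~\eqref{crit} we get $q''>0$, a contradiction.

\emph{The range $v\le\hat v$.} We must show that $d:=q/\mu-v=\lambda+q/a$ is at
most~$\delta$. Again this holds at~$\hat v$. As $v\to-\infty$ we have
$\theta\to0$ and
\[
 \Phi(v)=P_\theta(X>a)=\bigl(1+O(\theta)\bigr)\frac{b\theta Me^{-K}}{a+1}.
\]
Therefore $-q/\mu=(1+O(\theta))\varphi(v)/\Phi(v)$. Since
$\varphi(v)/\Phi(v)>\abs v$, we get $d\le O(\theta\abs v)$. This tends to zero,
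because $\theta^{a+1}\le\Phi(v)\le e^{-v^2/2}$. If the assertion fails, $d$ thus
has an interior maximum at which $d>\delta$, $r:=-q>0$, $q'=\mu$ and $q''\le0$.

At that point put $\tau=\theta\eta$, $y=\tau\sqrt{nb/a}$ and
$E=(n+b)\tau/a$. Note that $E=3\delta_1y<3dy$. From $a\eta=n\tau+r$ and
$a(1-\theta)\eta=b\tau+r$ we obtain
\[
 N=y^2+rE+r^2/a,\qquad W=E+2r/a.
\]
Using $\lambda=d+r/a$ and $1-\mu=\mu/a$ in~\eqref{system}, we also obtain
\[
 N=\mu+r(d+r/a),\qquad q''=\mu(d+2r/a)-N(E-2d).
\]
If $E\le2d$, then $q''>0$. Suppose $E>2d$. The two expressions for $N$ give
\[
 0<r(E-2d)<r(E-d)=\mu-y^2\le\mu(1-y^2).
\]
In particular $y<1$, and
\begin{align*}
 N(E-2d)&=\mu(E-2d)+(d+r/a)\,r(E-2d)\\
 &<\mu d(3y-2)+\mu d(1-y^2)+\mu r/a\\
 &=\mu d\bigl(1-(1-y)(2-y)\bigr)+\mu r/a<\mu(d+r/a).
\end{align*}
So $q''>0$ in this case too, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closed}]
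Lemma~\ref{lem:slope} implies that $K'(v)\le G'(v+\delta)$ for all~$v$, since
$G'(y)=\max(y,\mu y)$. Integrating from $v_1$ to~$v_0$ gives the upper bound
in~\eqref{curve}. The lower bound is part of Theorem~\ref{thm:mono}. If
$k\le n\theta_0$, then $v_0+\delta\ge\hat v+\delta\ge0$, and integrating from
$\hat v$ to $v_0$ gives $\ln\LRmax\le\half(v_0+\delta)^2$. With~\eqref{zlimit}
this proves~\eqref{maxclosed}.

For the last statement we use the lattice Edgeworth expansion of
\citet{esseen1945}. For fixed~$\theta_0$, uniformly in the integer~$k$, it reads
\[
 P_{\theta_0}(X\le k)=\Phi(-u)
 +\varphi(u)\,\frac{3+(1-2\theta_0)(1-u^2)}{6\sigma_n}+o(1/\sigma_n).
\]
If $u$ has a finite positive limit, this and a Taylor expansion of $\ln\LRmax$
give
\begin{align*}
 v_0&=u-\frac{3+(1-2\theta_0)(1-u^2)}{6\sigma_n}+o(1/\sigma_n),\\
 \sqrt{2\ln\LRmax}&=u+\frac{(1-2\theta_0)u^2}{6\sigma_n}+o(1/\sigma_n).
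\end{align*}
The difference is asymptotic to $(2-\theta_0)/(3\sigma_n)$, and so is $\delta$
when $\theta_0\le\half$. As $\theta_0$ can be arbitrarily small, $2/3$ cannot be
replaced by a smaller constant.
\end{proof}

\subsection{Proofs for Section~\ref{s:u}}

\begin{proof}[Proof of Theorem~\ref{thm:u}]
Evaluate $t$, $w$ and $\bar w$ at $\theta=\theta_0$, so that $w>1>\bar w$.
By~\eqref{K}, $u=K_t/\sqrt{K_{tt}}=2\sigma\sinh(t/2)$. At fixed~$u$ we thus have
\[
 \frac{\partial t}{\partial a}=-\frac{b}{an}\tanh\frac t2,\qquad
 \frac{\partial t}{\partial b}=-\frac{a}{bn}\tanh\frac t2.
\]
Moreover $\tanh(t/2)=(w-\bar w)/(w+\bar w)$ and $w-\bar w=K_t/\sigma^2$.
By~\eqref{KaKb}, the derivatives of $K$ with respect to $a$ and~$b$ at fixed~$u$
are therefore
\[
 (w-1)^2\Bigl(\psi(w)-\frac1{w+\bar w}\Bigr)\quad\text{and}\quad
 (\bar w-1)^2\Bigl(\psi(\bar w)-\frac1{w+\bar w}\Bigr).
\]
The difference $\psi(x)-1/(1+x)$ has the sign of $2(x-1)/(x+1)-\ln x$, which is
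that of $1-x$. Hence
\[
 \psi(w)<\frac1{w+1}<\frac1{w+\bar w}<\frac1{1+\bar w}<\psi(\bar w),
\]
and the monotonicity follows.

The supremum is thus approached for $a=m$ and $b\to\infty$. In this limit
$u=2\sqrt m\sinh(t/2)$ and
\[
 K=m(e^t-1-t)=\half u^2+m\int_0^t(\cosh s-1)\,ds.
\]
Substituting $y=2\sinh(s/2)$ gives the stated integral, whose integrand is less
than~$y^2/2$.
\end{proof}

The integrand is also at least $y^2/2-y^4/16$. At $u=1.960$ these two estimates
show that the supremum is below $2.01487$ for $m=178$ and above $2.01497$ for
$m=177$. As $\ln7.5=2.01490\ldots$, the threshold is~$178$.

\section{Discussion and conclusion}
\label{s:discussion}

For a given exact $p$-value, the Gaussian figure $e^{v^2/2}$ is the limit that
the maximal likelihood ratio approaches from above, and each further head or tail
brings it closer. The approach is slow. In small samples a $p$-value of~$0.05$
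can go with a likelihood ratio well above~$7.5$, and a guarantee of~$7.5$ for all
null values takes $212$ outcomes of each kind. The warning of \citet{kager2024}
nevertheless stands. With only ten heads and ten tails, such a $p$-value already
means that no alternative explains the data even eleven times better than the
null hypothesis.

Our optimality statements concern the usual exact one-sided $p$-value and its
doubled version. The upper bounds of Theorem~\ref{thm:optimal} remain valid for
any convention that gives smaller $p$-values, such as mid-$p$-values, but need
not be optimal there. Also, the closed-form margin~$\delta$ is sharp to first
order only for $\theta_0\le\half$; for larger $\theta_0$ one should use
Theorem~\ref{thm:optimal} if the best bound is wanted. We do not know whether a
similar monotonicity in the cell counts holds for Fisher's exact test.

\end{document}
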